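# An Almost Tight ETH Lower Bound for ILP on Paths with Coefficients at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Ordyniak, and Ramanujan solve Integer Linear Programming (ILP) by dynamic programming over the incidence graph, and over a torso of the primal graph. We examine how far these algorithms can be improved when coefficients are small and domains are unbounded. Our test case is a *chain* of $N$ constraints, each involving two consecutive variables, with coefficients of absolute value at most 3 and right-hand sides of absolute value at most 2. Their dynamic program solves chains in time $2^{\mathcal O(N)}$.

We reduce 3-SAT instances of size $n$ to chains of length $n^{1+o(1)}$. Under the Exponential Time Hypothesis (ETH), this excludes time $2^{\mathcal O(N^\rho)}$ for every $\rho<1$. The bound holds for optimization when the incidence graph is a path, and for feasibility when the primal graph is a path or the incidence graph is a cycle. It also determines, for any fixed coefficient bound of at least 3 and assuming P ≠ NP, which hereditary graph classes can be collapsed in a given torso without losing fixed-parameter tractability: exactly those of bounded treedepth.

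## Introduction

Integer Linear Programming (ILP) asks to maximize a linear function over the integer solutions of a system $Ax\le b$. Many of its tractable fragments are defined by restricting the interactions between variables and constraints. We study a very severe restriction of this kind. A *chain* of length $N$ is a system

$$b_ix_i-a_ix_{i-1}\ \ge\ c_i\qquad(1\le i\le N)$$

over unbounded integer variables $x_0,\dots,x_N$, where $a_i,b_i\in\{1,2,3\}$ and $c_i\in\{-2,\dots,2\}$. We consider three problems.

| Problem | Input | Task |
|---|---|---|
| PATH-OPT | A chain. | Maximize $x_0-x_N$. |
| CYCLE-FEAS | A chain and $c\in\{-2,\dots,2\}$. | Is there a feasible assignment with $x_0-x_N\ge c$? |
| PATH-FEAS | A chain and $c'_1,\dots,c'_N\in\{-2,\dots,2\}$. | Is there a feasible assignment with $b_ix_i-a_ix_{i-1}\le c'_i$ for all $i$? |

The incidence graph is a path in the first problem and a cycle in the second. In the third, the primal graph is a path.

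Ganian, Ordyniak, and Ramanujan (2017) gave an algorithm for bounded incidence treewidth whose running time is polynomial in the values reached by the constraints. On chains it takes time $2^{\mathcal O(N)}$. They also proved NP-hardness for incidence treewidth three and numbers between $-2$ and $2$. That leaves open whether the simplest incidence graphs admit much faster algorithms.

NP-hardness with constant coefficients is also known for primal or dual treewidth two (Ganian and Ordyniak 2018; Eisenbrand et al. 2019). Lagarias (1985) proved it for two variables per inequality, and Eiben et al. (2018) studied acyclic instances; both allow coefficients that grow with the input. The closest result we know is due to Briański et al. (2025). They prove NP-hardness with constant coefficients and binary-encoded right-hand sides when each variable occurs in at most two consecutive equations. None of these hardness results covers chains.

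Our main contribution is a reduction from 3-SAT instances of size $n$ to chains of length $n\cdot2^{\mathcal O(\sqrt{\log n\log\log n})}$. Under ETH, the exponent of the dynamic program is therefore optimal up to a factor $N^{o(1)}$, already at incidence treewidth one.

The length of the reduction is the main difficulty. We store a truth assignment in the residues of one integer, as in the work of Lagarias, although our moduli are built from the primes 2 and 3 only. Moving from one residue to another can then take linearly many constraints, so checking the clauses one at a time gives a chain of at least quadratic length. We show that a whole block of bits can be moved in a single trip. The block arrives scrambled by the change of moduli. A formula of near-linear size undoes the scrambling, and that formula is embedded recursively.

Our second contribution concerns torso-width, the other parameter of Ganian, Ordyniak, and Ramanujan. It requires each collapsed component to contain few integer variables. For ILP with a fixed coefficient bound of at least 3, we determine which hereditary graph classes can replace this requirement.

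After the preliminaries, we present the reduction. We then derive its consequences for both parameters and close with the questions that remain.

## Preliminaries

Logarithms are binary unless stated otherwise. A *grid* is a set $\Lambda=\pi\mathbb Z$ with a rational *period* $\pi>0$. We write $\|t\|_\Lambda$ for the distance from a real number $t$ to $\Lambda$. A graph class is *hereditary* if it is closed under induced subgraphs.

### Integer Linear Programming

The *primal graph* $G_I$ of an instance $I$ joins two variables when they share a constraint. The *incidence graph* joins each constraint to its variables. The objective contributes no edges. Let $\Gamma$ bound the absolute value of every partial sum of every left-hand side, over all feasible assignments.

**Proposition 1** (Ganian, Ordyniak, and Ramanujan 2017, Theorem 6)**.** *For fixed incidence treewidth, ILP can be solved in time polynomial in $\Gamma$ and the input size.*

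### Treedepth and Torsos

The *treedepth* of a graph is the least height of a rooted forest on its vertices in which the ends of every edge are an ancestor and a descendant. A class has bounded treedepth if and only if the lengths of the paths in its graphs are bounded.

**Proposition 2** (Koutecký, Levin, and Onn 2018; Eisenbrand et al. 2019)**.** *ILP is fixed-parameter tractable parameterized by the treedepth of $G_I$ and the largest absolute value of an entry of $A$.*

Let $P$ be a set of variables such that every variable outside $P$ is explicitly restricted to an interval of length at most $q$. *Collapsing* $P$ deletes it from $G_I$ and makes its neighbors pairwise adjacent. The result is a *$q$-torso*. We only use that the neighbors of each component of $G_I[P]$ form a clique in the torso.

### Satisfiability

Clauses have three literals, with repetitions allowed. The *size* of a formula is its number of variables plus its number of clauses. ETH implies that formulas of size $n$ cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi, and Zane 2001).

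Two $m$-bit integers can be multiplied by a polynomial-time constructible circuit of size $\mathcal O(m\log^2m)$ (Schönhage and Strassen 1971). With one auxiliary variable per gate, a circuit becomes a formula of proportional size.

## Short Chains for Satisfiability

This section proves our main result.

**Theorem 3.** *Given a formula $\varphi$ of size $n$, one can compute in polynomial time an instance of* CYCLE-FEAS *and an instance of* PATH-FEAS*, both of length $n\cdot2^{\mathcal O(\sqrt{\log n\log\log n})}$, each of which is a* YES*-instance if and only if $\varphi$ is satisfiable.*

We first view a chain as a walk through a sequence of grids. Walks can simulate *networks*, in which a test costs roughly the distance between the registers it reads. Finally, we encode $\varphi$ by a network in which few tests pass over any one register.

### Windows and Walks

A *window* is an interval $[l,r]$ with integers $0\le l\le r$. Its *width* is $r-l$, and its grid is

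$$\Lambda[l,r]=2^{e(r)}3^{-l}\,\mathbb Z,\qquad\text{where } e(r)=\lfloor r\log 3\rfloor .$$

In particular, $\Lambda[0,0]=\mathbb Z$. Part (b) of the next lemma is an instance of robust Chinese remaindering (see Wang and Xia 2010). Part (c) says that separated windows behave almost like coprime moduli.

**Lemma 4.**

*(a) The period of $\Lambda[l,r]$ lies in $(3^{r-l}/2,\ 3^{r-l}]$.*

*(b) If $l\le h\le r$, then $\Lambda[l,h]\cap\Lambda[h,r]=\Lambda[l,r]$. A real number within $\delta<1/4$ of both $\Lambda[l,h]$ and $\Lambda[h,r]$ is within $\delta$ of $\Lambda[l,r]$.*

*(c) Let $H,g\in\mathbb N$ and $r_0=H$, and let $[l_1,r_1],\dots,[l_m,r_m]$ be windows with $l_i\ge r_{i-1}+g$. For all reals $t_1,\dots,t_m$ there are $X\in2^H\mathbb Z$ and $\xi_i\in[0,3^{-g}]$ with $X+t_i+\xi_i\in\Lambda[l_i,r_i]$ for all $i$.*

*Proof.* Part (a) follows from $3^r/2<2^{e(r)}\le3^r$.

For (b), the two grids are the subgroups of $\Lambda[h,h]$ of coprime indices $3^{h-l}$ and $2^{e(r)-e(h)}$. This gives their intersection. The two nearby grid points belong to $\Lambda[h,h]$ and differ by less than $1/2$, so they coincide by (a).

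For (c), start with $X=0$ and treat $i=1,\dots,m$ in turn. The number $D=2^{e(r_{i-1})}$ belongs to $2^H\mathbb Z$ and to the grids of all earlier windows. Adding multiples of $D$ to $X$ therefore preserves the earlier conditions. By coprimality,
$$D\mathbb Z+\Lambda[l_i,r_i]=D3^{-l_i}\mathbb Z,$$
and this grid has period at most $3^{-g}$. Choose $\xi_i$ so that $X+t_i+\xi_i$ lies in it, and add the appropriate multiple of $D$ to $X$. □

A *walk* consists of variables $y_i\in\pi_i\mathbb Z$ with $\pi_i/\pi_{i-1}\in\{1,2,3,\frac12,\frac13\}$, together with *steps* $y_i-y_{i-1}\ge o_i$. The rational number $o_i$ is the *offset* of the step. A *solution* is an assignment satisfying all steps. A step is *tight* if $y_i$ has the least value that $y_{i-1}$ permits. In that case $y_i-y_{i-1}<o_i+\pi_i$.

**Lemma 5.** *Given windows $[l,r]$, $[l',r']$ and rationals $\gamma$ and $0<\eta\le1$, one can construct a walk from $y\in\Lambda[l,r]$ to $y'\in\Lambda[l',r']$ of length*
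$$\mathcal O\big(1+|l-l'|+(r-l)+(r'-l')+\log(1/\eta)\big)$$
*with the following properties. One offset is $\gamma-\eta$ and all others are $0$. No period exceeds the larger end period. Every pair $y,y'$ in the end grids with $y'-y\ge\gamma$ extends to a solution.*

*Proof.* Let $D=|l-l'|$, and let $\delta$ be the largest power of $1/2$ that is at most $\eta/(6D+2)$. Let $\lambda_j$ be the unique number in $(\delta/2,\delta]$ of the form $2^u3^{-j}$ with $u\in\mathbb Z$. We get from $\lambda_j$ to $\lambda_{j+1}$ by dividing by 3 and then doubling once or twice. This never exceeds $\delta$, and it can be reversed.

The walk has three parts.

1. Halve the initial period until it equals $\lambda_l$.
2. Take one step with unchanged period and offset $\gamma-\eta$. Then move to $\lambda_{l'}$ in at most $3D$ steps.
3. Double the period until it is that of $\Lambda[l',r']$.

Suppose $y'-y\ge\gamma$. Keep the value $y$ throughout the first part, and make all steps of the second part tight. The value reached is at most $y+\gamma-\eta+(3D+1)\delta\le y'$. Raise this last value to $y'$, which lies in $\lambda_{l'}\mathbb Z$, and keep it throughout the third part. □

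We call this walk a *$\gamma$-hop*. Adding its steps shows that each of its solutions satisfies $y'-y\ge\gamma-\eta$.

### Networks

A *network* has a sequence of *registers* $R$ of positive even widths $w_R$, a rational *tolerance* $0<\varepsilon\le1/8$, and $Q\ge1$ *probes*, defined below. Put

$$W=\sum_Rw_R,\qquad \eta=\frac{\varepsilon}{2Q+4},\qquad g=\lceil\log_3(1/\eta)\rceil,\qquad H=2(W+Q+g)+H_0,$$

where $H_0$ is a sufficiently large absolute constant.

Each register $R$ receives a window of width $w_R$, followed by a window of width $w_R+2$ called its *station*. The windows are placed in register order, starting at $H+g$, with a gap of $g$ between consecutive windows. This placement depends only on the sequence of widths, $Q$ and $\varepsilon$. We write $\Lambda_R$ for the grid of the window of $R$. The *grids of $R$* are $\Lambda_R$ and the grids of the two halves of its window. All three contain $\Lambda_R$.

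A *probe* consists of registers $R_1,\dots,R_k$ with $k\in\{2,3\}$, not necessarily distinct, a grid $\Lambda_i$ of each $R_i$, and rational offsets $\gamma_1,\dots,\gamma_{k+1}$ with
$$\textstyle\sum_i|\gamma_i|\le3^{w_{R_1}+1}.$$
A *valuation* assigns a real number $t(R)$ to each register. It *satisfies the probe with error $\theta$* if there are $s_i\in t(R_i)+\Lambda_i$ such that
$$s_i-s_{i-1}\ge\gamma_i-\theta\quad(1\le i\le k+1),\qquad\text{where } s_0=s_{k+1}=0.$$
For $\theta=0$ we say that it satisfies the probe *exactly*.

The *span* of a probe is the total width of all registers from its leftmost to its rightmost register, inclusive. Let $Z$ be the sum of all spans, so that $Q\le Z\le QW$.

**Lemma 6.** *From a network one can compute, in time polynomial in $W$ and its encoding length, equivalent instances of* CYCLE-FEAS *and* PATH-FEAS *of length $\mathcal O(g(W+Z))$ such that:*

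*(i) if some valuation satisfies all probes exactly, they are* YES*-instances;*

*(ii) if they are* YES*-instances, some valuation satisfies all probes with error $\varepsilon$.*

*Proof.* **The walk.** Number the probes $p=1,\dots,Q$ in the order of their registers $R_1$. For probe $p$, introduce the variables
$$u_p,\ v_{p,1},\dots,v_{p,k},\ u'_p.$$
Here $v_{p,i}\in\Lambda_i$, while $u_p$ and $u'_p$ lie in the grid of the station of $R_1$. Join the $i$-th consecutive pair by a $(\gamma_i-\eta)$-hop. Add variables $u'_0,u_{Q+1}\in\mathbb Z$, and join $u'_p$ to $u_{p+1}$ by a $(-\eta)$-hop for $0\le p\le Q$. We call this the *inner walk*.

Prepend $H$ halving steps from $y_0\in2^H\mathbb Z$ to $u'_0$. Append $H$ doubling steps from $u_{Q+1}$ to $y_N\in2^H\mathbb Z$. These *outer* steps have offset $0$. A solution is *closed* if $y_N\le y_0$.

A register, its station and their gaps occupy an interval of length $\mathcal O(gw_R)$. Hence the hops within probes have total length $\mathcal O(gZ)$. The other hops move from left to right and return once, so they have total length $\mathcal O(H+gW+gZ)$. This proves the length bound. It also shows that the inner walk has $\mathcal O(H^3)$ steps, with a constant independent of $H_0$.

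**A property of all solutions.** Take a solution of the inner walk, and let $w$ be the width of the first register of probe $p$. Then $u'_p-u_p\ge-3^{w+1}-8\eta$. This difference is a multiple of the period of the station, which exceeds $3^{w+2}/2>3^{w+1}+8\eta$. Hence
$$u'_p\ge u_p,\qquad u_{p+1}\ge u'_p-2\eta. \tag{1}$$
Since $2(Q+1)\eta<1$ and both ends of the inner walk are integers,
$$u_{Q+1}\ge u'_0. \tag{2}$$

**From valuations to closed solutions.** Let $t$ satisfy all probes exactly, and give each station the value $0$. Lemma 4(c) provides $X\in2^H\mathbb Z$ and a correction $\xi\in[0,\eta]$ for every register and station. Set the outer variables, including $u'_0$ and $u_{Q+1}$, to $X$. For a probe $p$ with station $S$ and witnesses $s_i$, set
$$u_p=u'_p=X+\xi_S,\qquad v_{p,i}=X+s_i+\xi_{R_i}.$$
These values lie in the required grids. The corrections change each difference by at most $\eta$, so Lemma 5 fills in all hops.

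**From closed solutions to valuations.** In a closed solution, put $X=u'_0$. Then $u_{Q+1}\le y_N\le y_0\le X$. By (1), all $u_p$ and $u'_p$ are within $2(Q+1)\eta$ of $X$. Set $t(R)=-X$ for every register, and use the witnesses $s_i=v_{p,i}-X$. Each inequality of each probe then holds with error at most $2\eta+2(Q+1)\eta=\varepsilon$.

**Removing the closing constraint.** We claim that a closed solution exists if and only if there is a solution whose outer steps are equalities and whose inner steps are tight.

All offsets and periods of the inner walk have absolute value $\mathcal O(3^W)$, and $W\le H/2$. So if all inner steps are tight, the choice of $H_0$ gives
$$u_{Q+1}-u'_0\le\mathcal O(H^33^{H/2})<2^H. \tag{3}$$
If the outer steps are also equalities, then $y_N-y_0<2^H$, and thus $y_N\le y_0$.

Conversely, (2) forces all outer steps of a closed solution to be equalities. Lower the variables of the inner walk after $u'_0$, one by one, to their least permitted values. The inner walk remains satisfied, and by (2) the value of $u_{Q+1}$ does not change. This proves the claim.

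**The chain.** Substitute $y_i=\pi_ix_i$, divide step $i$ by $\min(\pi_{i-1},\pi_i)$, and round its right-hand side up. The step becomes $b_ix_i-a_ix_{i-1}\ge\hat c_i$ with $a_i,b_i\in\{1,2,3\}$. It is tight exactly when its left-hand side is at most $\hat c_i+b_i-1$. An outer step is an equality exactly when its left-hand side is at most $\hat c_i$.

Let $x^\circ$ be the solution with $x^\circ_0=0$ in which all steps are tight. By (2) and (3), $x^\circ_N\in\{0,1\}$. Replace $x$ by $x+x^\circ$. The lower bounds become numbers $c_i\in\{1-b_i,\dots,0\}$, and the upper bounds become $c_i$ or $c_i+b_i-1$. Closedness becomes $x_0-x_N\ge x^\circ_N$. All right-hand sides now lie in $\{-2,\dots,2\}$, which gives both instances. □

### Clauses and Links

Each Boolean variable $z$ is represented by a register of width 8, also denoted $z$. If $P$ is the period of $\Lambda_z$, put $\tau(z)=P/2$ and $\tau(\neg z)=P$. A valuation makes a literal $\sigma\in\{z,\neg z\}$ *true* if
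$$t(z)\in[\tau(\sigma)-\varepsilon,\ \tau(\sigma)+P/2-\varepsilon)+\Lambda_z.$$
Exactly one of the two literals is true, so every valuation defines a truth assignment. In the other direction, the *canonical* value of $z$ under a truth assignment is $\tau(\sigma)$, where $\sigma$ is its true literal.

A *dial* is a register of width 6. By Lemma 4(a), its period lies in $(364,729]$ and is less than $P/2$.

**Lemma 7.** *Let $\sigma$ be a literal of $z$, let $R$ be a dial, and let $-729\le\alpha\le\beta\le729$ be rational. There is a probe on $z$ and $R$, written $\sigma\Rightarrow R\in[\alpha,\beta]$, such that:*

*(i) it is satisfied exactly if $t(z)$ is canonical and either $\sigma$ is false or $t(R)\in[\alpha,\beta]+\Lambda_R$;*

*(ii) if it is satisfied with error $\varepsilon$ and $\sigma$ is true, then $t(R)\in[\alpha-2\varepsilon,\beta+2\varepsilon]+\Lambda_R$.*

*Proof.* Write $\tau=\tau(\sigma)$. Use the registers $z,R$, the grids $\Lambda_z,\Lambda_R$, and the offsets $\tau-P/2$, $\alpha-\tau$, $-\beta$. Their absolute values sum to at most $3P/2+1458\le3^9$.

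For (i), if $\sigma$ is true, take $s_1=\tau$ and $s_2\in[\alpha,\beta]$. If $\sigma$ is false, take $s_1=\tau-P/2$. Then any $s_2\in[\alpha-P/2,\beta]$ is allowed, and this interval is longer than the period of $\Lambda_R$.

For (ii), we have $s_1\ge\tau-P/2-\varepsilon$. Since $\sigma$ is true, $s_1$ does not lie in $[\tau-P/2-\varepsilon,\tau-\varepsilon)$. Thus $s_1\ge\tau-\varepsilon$, and the other two inequalities give $\alpha-2\varepsilon\le s_2\le\beta+\varepsilon$. □

A clause $\sigma_0\vee\sigma_1\vee\sigma_2$ is represented by a private dial $R$, of period $P'$ say, and the three *clause probes*
$$\neg\sigma_j\ \Rightarrow\ R\in[\,jP'/3-P'/6,\ jP'/3+P'/6\,]\qquad(j=0,1,2).$$
Modulo $P'$, any two of these intervals meet. So if the clause is true and its variables have canonical values, some value of $R$ satisfies all three probes exactly. On the other hand, every point is at distance at least $P'/3>P'/6+2\varepsilon$ modulo $P'$ from one of the three centers. Hence a valuation that satisfies the three probes with error $\varepsilon$ makes the clause true.

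These gadgets and Lemma 6 already give a reduction of length $\mathcal O(n^2\log n)$. To shorten it, we need a probe that carries many bits.

Put $T_R=3^{w_R-2}$, so that the period of $\Lambda_R$ exceeds $4T_R$. Let $\Lambda$ be a grid of another register $R'$. The *link* $(R,R',\Lambda)$ is the probe with registers $R,R',R$, grids $\Lambda_R,\Lambda,\Lambda_R$, and offsets $0,0,0,-T_R$.

**Lemma 8.** *(i) The link is satisfied exactly if $t(R)\in[0,T_R]$ and $t(R')-t(R)\in\Lambda$.*

*(ii) If it is satisfied with error $\varepsilon$, then every $m\in[0,T_R]$ satisfies*
$$\|t(R')-m\|_\Lambda\le\|t(R)-m\|_{\Lambda_R}+\varepsilon.$$

*Proof.* For (i), take $s_1=s_2=s_3=t(R)$.

For (ii), we have $-2\varepsilon\le s_3-s_1\le T_R+2\varepsilon$ and $s_3-s_1\in\Lambda_R$. Hence $s_1=s_3\in[-\varepsilon,T_R+\varepsilon]$ and $|s_2-s_1|\le\varepsilon$. Now $|s_1-m|$ is less than half the period of $\Lambda_R$, so it equals $\|t(R)-m\|_{\Lambda_R}$. Finally, $\|t(R')-m\|_\Lambda\le|s_2-m|\le|s_1-m|+\varepsilon$. □

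### Cables

A *cable* forces two lists of $w\ge1$ Boolean variables to be equal, using just one link between its two ends. Each end breaks a large residue into small ones along a remainder tree, a device from fast modular arithmetic (Borodin and Moenck 1974).

Let $k=\lceil\log w\rceil$, and assume that $\varepsilon$ is a power of $1/2$ with $(4k+2)\varepsilon<1/8$. Each list receives a *terminal*, built as follows.

**Registers.** Take a complete binary tree of height $k$. A node of height $i$ is a register of width $2^{i+1}+4$, so the leaves are dials. If $v$ is the left or right child of $u$, let $\Lambda'_v$ be the grid of the left or right half of the window of $u$, respectively. That half has width $w_v-2$. Hence the period $p_v$ of $\Lambda'_v$ lies in $[1,T_v]$.

**Formula.** The *terminal formula* uses fresh auxiliary variables to express three conditions.

- **T1.** Each node $v$ has a number $m_v\in[0,T_v]\cap\varepsilon\mathbb Z$, written in binary. At the root, this is the integer whose binary digits are the list.
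- **T2.** Each child $v$ of a node $u$ has an integer $f_v\in[0,T_u]$ with $|m_u-m_v-f_v\tilde p_v|\le2\varepsilon$. Here $\tilde p_v$ is $p_v$ rounded down to $\lceil\log(T_u/\varepsilon)\rceil$ binary places.
- **T3.** Each leaf $v$ has *indicators* $z_{v,0},\dots,z_{v,648}$, where $z_{v,j}$ is true exactly when $\lfloor8m_v\rfloor=j$.

The ranges suffice, because $T_v\ge2^w$ at the root and $T_v=81$ at a leaf. Numbers at height $i$ have $\mathcal O(2^i+\log(1/\varepsilon))$ bits. With fast multiplication, the formula therefore has size
$$w\cdot(k+\log(1/\varepsilon))^{\mathcal O(1)}. \tag{4}$$
We represent the bits of $\tilde p_v$ by variables fixed by unit clauses. The placement of the windows then affects only the signs of the literals in those clauses.

**Probes.** Add the link $(v,u,\Lambda'_v)$ for each child $v$ of a node $u$. Add the probe $z_{v,j}\Rightarrow v\in[j/8,(j+1)/8]$ for each indicator.

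Finally, join the roots $o,o'$ of the two terminals by the link $(o,o',\Lambda_{o'})$.

**Lemma 9.** *(i) If the lists are equal, then the auxiliary variables and tree registers can be given values such that both terminal formulas hold and, with canonical values for the Boolean variables, all probes of the cable are satisfied exactly.*

*(ii) If a valuation satisfies the probes of the cable with error $\varepsilon$ and its truth assignment satisfies both terminal formulas, then the lists are equal.*

*Proof.* (i) Give both roots the integer represented by the lists. Going down each tree, set
$$f_v=\lfloor t(u)/p_v\rfloor\le T_u,\qquad t(v)=t(u)-f_vp_v\in[0,T_v].$$
All links hold by Lemma 8(i). Put $m_v=\varepsilon\lfloor t(v)/\varepsilon\rfloor$. Then $|m_u-m_v-f_vp_v|<\varepsilon$ and $f_v|p_v-\tilde p_v|\le\varepsilon$, which gives T2. Set the indicators by T3. Since $1/8\in\varepsilon\mathbb Z$, we have $\lfloor8m_v\rfloor=\lfloor8t(v)\rfloor$. The remaining probes hold by Lemma 7(i).

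(ii) Let $\delta_i=1/8+(4i+2)\varepsilon$, which is less than $1/4$ for $i\le k$. We prove by induction that every node $v$ of height $i$ satisfies
$$\|t(v)-m_v\|_{\Lambda_v}\le\delta_i.$$
For a leaf this follows from T3 and Lemma 7(ii).

Let $u$ have height $i\ge1$, and let $v$ be either child. Lemma 8(ii) gives $\|t(u)-m_v\|_{\Lambda'_v}\le\delta_{i-1}+\varepsilon$. Condition T2 gives $\|m_u-m_v\|_{\Lambda'_v}\le3\varepsilon$. Thus $t(u)-m_u$ is within $\delta_i$ of the grids of both halves of its window, and Lemma 4(b) completes the induction.

Applying Lemma 8(ii) to the link between the roots now yields
$$\|m_o-m_{o'}\|_{\Lambda_{o'}}\le2\delta_k+\varepsilon<1.$$
The integer $m_o-m_{o'}$ has absolute value at most $T_{o'}$, which is less than half the period. It is therefore zero. □

### The Reduction

It remains to split the formula recursively, using cables for all communication between its parts.

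*Proof of Theorem 3.* By padding, we may assume that $n$ is large. Put
$$L=\lceil\log n\rceil,\quad \varepsilon=2^{-L},\quad \mu=\sqrt{L\log L},\quad d=\big\lceil\sqrt{L/\log L}\,\big\rceil,\quad K=\lceil n^{1/d}\rceil .$$
Then $K$ and $L^d$ are $2^{\mathcal O(\mu)}$, and $n\le K^d\le2^dn$.

**Splitting.** A *block* is a formula together with an ordering of its variables. We maintain a sequence of variable-disjoint blocks, starting with $\varphi$ alone. In each of $d$ rounds, every block is replaced by $K$ consecutive blocks. For a block of size $s$, this is done as follows.

1. Replace each occurrence of a variable by a fresh variable. Join the original and its replacements by a cycle of implications (Tovey 1984), and append the fresh variables to the ordering. The size is now $\mathcal O(s)$, and each variable occurs in at most three clauses.
2. Cut the ordering into $K$ consecutive segments and divide the clauses into $K$ groups, all of size $\mathcal O(\lceil s/K\rceil)$. The $i$-th new block receives segment $i$ and group $i$. In group $i$, replace each variable by a copy private to this block, appended to its ordering.
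3. For each pair $(i,j)$, including $i=j$, consider the variables of segment $j$ that have copies in block $i$. If there are any, lay a cable between them and these copies. Add each terminal formula to the block containing its list. Append its auxiliary variables so that the indicators appear leaf by leaf, from left to right.

Later rounds treat terminal formulas like all other clauses. The relative order of existing variables never changes.

Each variable has at most three copies in Step 2. Hence the new lists in a new block have total length $\mathcal O(\lceil s/K\rceil)$. If $s\le n^2$, the trees have height $\mathcal O(L)$, so the assumption on $\varepsilon$ holds. By (4), each new block then has size at most $L^\kappa\lceil s/K\rceil$ for an absolute integer constant $\kappa$. By induction, after $i$ rounds there are $K^i$ blocks, each of size at most
$$L^{\kappa i}K^{d-i}\le n^2.$$

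**The network.** Take a register for every variable, a dial and three probes for every clause of the final blocks, and the registers and probes of all cables. *Attach* each register to a variable as follows:

- the register of a variable is attached to that variable;
- the dial of a clause is attached to one of its variables;
- a tree register is attached to the first indicator of its leftmost leaf.

Concatenate the orderings of the final blocks, and order the registers by their attachments, breaking ties arbitrarily.

Nothing so far depends on the signs of literals. We can therefore fix the placement now, and afterwards compute the numbers $\tilde p_v$, the signs that encode them, and the offsets of the probes.

**Correctness.** Suppose $\varphi$ is satisfiable. Extend a satisfying assignment round by round. Give replacements and copies the values of their originals, and apply Lemma 9(i) to each cable. All final clauses are then true. With canonical values for the variables and suitable values for the clause dials, all probes are satisfied exactly.

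Conversely, suppose a valuation satisfies all probes with error $\varepsilon$. Its truth assignment satisfies the clauses present after round $d$. Assume it satisfies those present after round $i$. These include the terminal formulas of the cables laid in round $i$. By Lemma 9(ii), all copies made in that round agree with their originals. So the clauses produced by Step 1 hold, and hence so do the clauses present before round $i$. By downward induction, $\varphi$ is satisfied.

**Total width.** Variables and clause dials contribute $\mathcal O(L^{\kappa d}K^d)$ to $W$. A cable for lists of length $w$ contributes $\mathcal O(wL)$, and the lists of one round have total length $\mathcal O(L^{\kappa d}K^d)$. Hence
$$W=\mathcal O(dL^{\kappa d+1}K^d)=n2^{\mathcal O(\mu)}.$$
Moreover, $Q=\mathcal O(W)$ and $g=\mathcal O(L)$.

**Total span.** Say that a probe *covers* all variables between the attachments of its registers, inclusive. Fix a variable $z$. Only clause probes of its own final block can cover it, and there are at most $3L^{\kappa d}$ of these.

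The descendants of any block occupy an interval of the final ordering. So a probe of a cable can cover $z$ only if the cable was laid while splitting an ancestor of the block of $z$. There are at most $dK^2$ such cables.

Consider one of them. The *range* of a tree node $u$ is the interval from the first to the last indicator below $u$. Within a terminal, nodes of equal height have disjoint ranges. Charge to $u$ the links to its children or, if $u$ is a leaf, the probes of its indicators. These $\mathcal O(1)$ probes cover only variables in the range of $u$. Counting also the link between the roots, $\mathcal O(L)$ probes of the cable cover $z$.

Thus every variable is covered by $\mathcal O(L^{\kappa d}+dK^2L)=2^{\mathcal O(\mu)}$ probes. A register contributes to the span of a probe only if its attachment is covered by that probe. Hence $Z\le W2^{\mathcal O(\mu)}$.

Lemma 6 now gives the two instances, of length $\mathcal O(g(W+Z))=n2^{\mathcal O(\mu)}$. All numbers in the construction have polynomially many bits, and all steps take polynomial time. □

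## Incidence Treewidth and Torso-width

We now compare Theorem 3 with the known algorithms.

### Bounds for Incidence Treewidth

**Theorem 10.** PATH-OPT*,* CYCLE-FEAS *and* PATH-FEAS *are* NP*-hard and can be solved in time $2^{\mathcal O(N)}$. Unless ETH fails, none of them can be solved in time $2^{\mathcal O(N^\rho)}$ for any $\rho<1$.*

*Proof.* Solving PATH-OPT decides CYCLE-FEAS. The hardness claims therefore follow from Theorem 3, where $N^\rho=o(n)$.

For the upper bound, write the instance as $Ax\le b$. The rows of $(A\ b)$ have bounded Euclidean norm. By Hadamard's inequality, its subdeterminants have absolute value $2^{\mathcal O(N)}$. Consequently, if a feasible or optimal assignment exists, there is one whose entries have absolute value $2^{\mathcal O(N)}$ (Schrijver 1986, Chapter 17). Adding these bounds gives $\Gamma=2^{\mathcal O(N)}$ and keeps the incidence treewidth at most two, so Proposition 1 applies. A feasible instance is unbounded exactly when its linear relaxation is. □

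The coefficient 3 is needed. The reason is the familiar one that nested grids are easy to handle; compare Conforti, Di Summa, and Wolsey (2008). We include the short argument for completeness.

**Proposition 11.** *If all $a_i,b_i$ lie in $\{1,2\}$, the three problems can be solved in polynomial time.*

*Proof.* Choose powers of two $\pi_i$ with $\pi_i/\pi_{i-1}=b_i/a_i$, and put $y_i=\pi_ix_i$. Every constraint on consecutive variables becomes a bound on $y_i-y_{i-1}$. If $\pi_0\ne\pi_N$, shifting all $y_i$ by common multiples of the periods makes $x_0-x_N$ arbitrarily large, which settles PATH-OPT and CYCLE-FEAS. Otherwise $x_0-x_N\ge c$ is also a bound on a difference.

To decide a system of such bounds, choose a variable $y$ of least period $\pi$. Round the bounds involving $y$ inward to multiples of $\pi$. All lower and upper bounds on $y$ now take values in $\pi\mathbb Z$, so Fourier–Motzkin elimination of $y$ is exact. Keep the strongest bound for each ordered pair of variables and repeat. Bit lengths remain polynomial. This works for arbitrary $c$, so binary search solves PATH-OPT. □

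Table 1 collects these results.

| Problem | Graph | Coefficients at most 2 | Coefficients at most 3 |
|---|---|---|---|
| PATH-OPT | incidence path | polynomial | $2^{N^{1-o(1)}}$ to $2^{\mathcal O(N)}$ |
| CYCLE-FEAS | incidence cycle | polynomial | $2^{N^{1-o(1)}}$ to $2^{\mathcal O(N)}$ |
| PATH-FEAS | primal path | polynomial | $2^{N^{1-o(1)}}$ to $2^{\mathcal O(N)}$ |

Table 1: Time needed for chains of length $N$ (Theorem 10 and Proposition 11). The lower bounds assume ETH.

### Bounds for Torsos

For a graph class $\mathcal C$, a *$(q,\mathcal C)$-torso* is a $q$-torso in which every component of the collapsed part $G_I[P]$ belongs to $\mathcal C$. The first half of the next theorem combines known algorithms. The second half shows that this combination cannot be extended.

**Theorem 12.** *Fix $q$, an integer $\Delta\ge3$ and a hereditary class $\mathcal C$. Consider ILP instances with matrix entries of absolute value at most $\Delta$, given together with a $(q,\mathcal C)$-torso $G$.*

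*(1) If $\mathcal C$ has bounded treedepth, then ILP is fixed-parameter tractable parameterized by the treewidth of $G$.*

*(2) Otherwise, feasibility is* NP*-hard even when $G$ is empty. Under ETH, such instances with $N$ variables cannot be decided in time $2^{\mathcal O(N^\rho)}|I|^{\mathcal O(1)}$ for any $\rho<1$.*

*Proof.* (1) We follow the torso algorithm of Ganian, Ordyniak, and Ramanujan, with Proposition 2 in place of Lenstra's algorithm. Let $k$ be the treewidth of $G$. The neighbors of a collapsed component $C$ form a clique of $G$, so they have at most $(q+1)^{k+1}$ assignments. For each of them, use Proposition 2 to optimize over $C$, subject to the constraints that meet $C$. Record the optimum, infeasibility or unboundedness. It remains to maximize a sum of tables on cliques of $G$, which dynamic programming over a tree decomposition does in fixed-parameter time.

(2) The graphs in $\mathcal C$ contain arbitrarily long paths. Galvin, Rival, and Sands (1982) showed that a graph with a sufficiently long path contains a long induced path or a large balanced complete bipartite subgraph. By Ramsey's theorem and heredity, $\mathcal C$ thus contains all paths, all complete graphs, or all complete bipartite graphs.

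Take the PATH-FEAS instance of Theorem 3. In each of the three cases, we can add edges to its primal path to obtain a graph in $\mathcal C$. For each added edge $x_ix_j$, add the constraint $x_i+x_j\ge0$.

This preserves feasibility. The positive vector with entries $a_1\cdots a_i\,b_{i+1}\cdots b_N$ makes every left-hand side of the chain zero. Adding a large multiple of it therefore makes any feasible assignment non-negative. Finally, collapse all variables. □

## Concluding Notes

Under ETH, dynamic programming over the incidence graph is close to optimal even on a path with coefficients at most 3. For ILP with any fixed coefficient bound of at least 3, and assuming P ≠ NP, bounded treedepth is exactly the hereditary condition under which components can be collapsed in a torso.

Two questions remain. Our reduction loses a polylogarithmic factor in every round, so it does not exclude time $2^{o(N)}$; a reduction of linear length would. Also, Proposition 11 concerns only chains, and we have not determined the analogue of Theorem 12 for $\Delta\le2$.
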